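# The Cost of Projective and Block-Diagonal Measurements When the Single-Copy Quantum Cramér-Rao Bound Is Saturable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Nurdin's sufficient conditions, the multiparameter quantum Cramér-Rao bound (QCRB) is saturated on a single copy by a measurement that is projective and block diagonal with respect to the support and null space of the state. This paper determines how far these two properties extend, even approximately, to other saturable models. Explicit saturable models of arbitrarily large dimension $n_s$ are constructed in which every measurement with $N\le 10^{-4}n_s^2$ outcomes loses at least a fraction $c\min\{1,n_s/N\}$ of the quantum Fisher information, where $c>0$ is a small absolute constant. Their rank and number of parameters are of order $\sqrt{n_s}$. In particular, projective measurements lose a fraction that does not vanish with the dimension. A matching upper bound holds for all saturable models whose nonzero eigenvalues have bounded ratio, and for arbitrary spectra it holds up to the squared logarithm of the rank. For block-diagonal measurements, with null outcomes counted through limits of nearby measurements, the worst-case cost is exactly a factor of two. It is attained by a two-parameter qutrit model.

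## 1 Introduction

The precision with which parameters of a quantum state can be estimated depends on the measurement, and the quantum Cramér-Rao bound (QCRB) limits this precision over all measurements [3]. For one parameter, a projective measurement of the symmetric logarithmic derivative (SLD) reaches the bound [4]. For several parameters the bound may be out of reach, and much work has gone into deciding when measurements on single copies saturate it [5–11]. A positive answer leaves a practical question, namely how complicated the measurement has to be.

Nurdin [1] gave sufficient conditions under which a very simple measurement is optimal. It is *projective*, so it needs no ancilla and has at most $n_s$ outcomes in dimension $n_s$. It is also *block diagonal*, meaning that its operators commute with the projection onto the support of the state. The sequel [2] asserts that every optimal measurement is block diagonal.

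Small examples show that neither property holds for all saturable models. Conlon, Suzuki, Lam and Assad [8, Example B] give a saturable qutrit model whose SLDs, projected onto the support, do not commute. Imai, Yang and Pezzè [9] give a four-dimensional model whose SLDs can be made to commute only in a larger space, of dimension five. These examples concern exact saturation in a fixed dimension. They leave open whether simple measurements are always nearly optimal. In the other direction, Yamagata [12] shows that $n_s^2+p(p+1)/2-1$ outcomes suffice for any local estimation problem with $p$ parameters.

This paper quantifies both restrictions for models whose QCRB is saturable.

- **Number of outcomes.** Suppose that the nonzero eigenvalues of the state have bounded ratio. For sufficiently small $\varepsilon$, the worst-case number of outcomes needed to retain a fraction $1-\varepsilon$ of the quantum Fisher information has order $\min\{n_s/\varepsilon,n_s^2\}$. A projective measurement with an ancilla of dimension $n_a$ has worst-case loss of order $1/n_a$ (Theorems 2 and 3, Corollary 1).
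- **Block-diagonal form.** In the limiting sense of Definition 1, block-diagonal measurements always retain one half of the information of any measurement. The constant one half cannot be improved (Theorem 4).

To our knowledge, these are the first sharp bounds on either cost for saturable models.

Section 2 fixes the setting and Section 3 recalls existing results. Section 4 states and proves the main results and ends with the qutrit example. Section 5 concludes the paper.

**Notation.** The adjoint and transpose of $X$ are $X^\dagger$ and $X^\top$. The norm of a vector and the operator norm are written $\|\cdot\|$, and the Hilbert-Schmidt norm is $\|\cdot\|_2$. For Hermitian matrices, $X\ge Y$ means that $X-Y$ is positive semidefinite. The field with two elements is $\mathbb F_2$.

## 2 Preliminaries

Let $\rho_\theta$ be a smooth family of density operators of constant rank $r_+$ on a Hilbert space $\mathcal H$ of finite dimension $n_s$, with $\theta$ in an open subset of $\mathbb R^p$. Unless stated otherwise, quantities are evaluated at a reference point $\theta=0$, and $\rho=\rho_0$. The projections onto the support and null space of $\rho$ are $P_+$ and $P_0$, and $O_{jk}=P_jOP_k$ for $j,k\in\{+,0\}$.

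The SLDs are Hermitian operators with $\partial_l\rho_\theta=(L_l\rho+\rho L_l)/2$. For $u\in\mathbb R^p$ put $L_u=\sum_lu_lL_l$. The quantum Fisher information matrix $F$ is the real symmetric matrix with $u^\top Fu=\mathrm{tr}(\rho L_u^2)$. It is assumed to be invertible.

A positive operator-valued measure (POVM) with $N$ outcomes is a family $E=\{E_1,\dots,E_N\}$ of positive semidefinite operators, of any ranks, that sum to $I$. Zero operators are allowed. Outcome $k$ has probability $p_k=\mathrm{tr}(\rho E_k)$, with $\partial_lp_k=\Re\,\mathrm{tr}(\rho L_lE_k)$. It is *regular* if $p_k>0$ and *null* otherwise. Its score is $x_k=\nabla p_k/p_k$ in the first case and $x_k=0$ in the second. The classical Fisher information matrix is
$$F_c(E)=\sum_kp_k\,x_kx_k^\top .$$

A locally unbiased estimator based on $E$ has covariance $\Sigma\ge F_c(E)^{-1}\ge F^{-1}$. The model is *saturable* if $F_c(E)=F$ for some POVM $E$. A POVM is *block diagonal* if $P_+E_kP_0=0$ for all $k$.

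Null outcomes contribute nothing to $F_c$, whereas [1, 6] credit them with information through a limit. The following definition allows for this.

**Definition 1.** A matrix $J$ is a *limiting information matrix* of an $N$-outcome POVM $E$ if $J=\lim_nF_c(E^{(n)})$ for some $N$-outcome POVMs $E^{(n)}\to E$.

This includes every limit of the information of a fixed $E$ along parameter values $\theta\to0$. To see this, choose unitaries $U_\theta\to I$ that carry the support of $\rho$ to that of $\rho_\theta$, so that $U_\theta^\dagger\rho_\theta^{1/2}U_\theta=\rho^{1/2}(I+o(1))$. The number $\partial_lp_k/\sqrt{p_k}$ is the real part of the inner product of $E_k^{1/2}L_l\rho^{1/2}$ with the unit vector along $E_k^{1/2}\rho^{1/2}$. Since the rank is constant, $L_l\rho^{1/2}$ varies continuously with $\theta$. The information of $E$ at $\theta$ therefore differs by $o(1)$ from that of $U_\theta^\dagger EU_\theta$ at $0$.

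## 3 Overview of existing results

Partial commutativity, $P_+[L_l,L_m]P_+=0$, is necessary for saturability [6] but not sufficient [8]. Saturability is equivalent to the existence of commuting SLDs on an enlarged space [7, Appendix B.1]. Optimal POVM operators are described geometrically in [10], and deciding saturability is NP-hard [11].

The following conditions from [1] will be referred to, each being required for all $l,m$.

- *Condition 1:* $[L_{l,++},L_{m,++}]=0$.
- *Condition 3:* $L_{l,+0}L_{m,0+}=L_{m,+0}L_{l,0+}$.
- *The null equation:* there are a POVM $\{E_{k,00}\}$ on the null space and real numbers $c^k_{lm}$ such that
$$E_{k,00}\,(L_{l,0+}-c^k_{lm}L_{m,0+})=0.\tag{1}$$

Equation (1) is the algebraic part of Condition 2′ in the corrigendum to [1]. The other part of that condition is a system of differential equations, which is not used here. Condition 4 of [1] asks that (1) be solved by the projections onto an orthonormal basis. Conditions 1 and 4 give the projective, block-diagonal optimal measurement described in the introduction.

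Conditions 1 and 3 are also stated in [1, 2] to be necessary for saturability. That statement is incorrect, as can be seen from [8, Example B] or from Example 1 below. The sufficiency of Conditions 1 and 4 is unaffected.

The upper bound on the loss will use the sparsification theorem of Batson, Spielman and Srivastava [13], as extended by de Carli Silva, Harvey and Sato [14].

**Theorem 1** [13, 14]. *There is an absolute constant $C_0$ with the following property. If positive semidefinite $n\times n$ matrices $A_k$ sum to $I$ and $0<\delta<1$, then there are weights $w_k\ge0$, at most $C_0n/\delta^2$ of them nonzero, such that $I\le\sum_kw_kA_k\le(1+\delta)I$.*

The statement in [14] is for real matrices. The complex case follows by identifying $\mathbb C^n$ with $\mathbb R^{2n}$.

## 4 Main results and discussion

We begin with four lemmas. The first is the standard least-squares expression for lost information; compare [4, 15].

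**Lemma 1.** *For every POVM $E$, every $u\in\mathbb R^p$ and all real numbers $t_k$,*
$$u^\top(F-F_c(E))u\le\sum_k\big\|E_k^{1/2}(L_u-t_kI)\rho^{1/2}\big\|_2^2,$$
*with equality when $t_k=u^\top x_k$.*

**Proof.** The $k$-th term is $\mathrm{tr}(\rho L_uE_kL_u)-2t_kp_k\,u^\top x_k+t_k^2p_k$. This also holds for null outcomes, since then $E_k\rho=0$. Minimize over $t_k$ and sum over $k$. ∎

The second lemma provides saturable models. Functions on a finite set $\Omega$ are identified with multiplication operators on $L^2(\Omega)$, where $\Omega$ carries the uniform probability measure.

**Lemma 2.** *Let $\rho$ be a density operator with support $\mathcal S\subseteq L^2(\Omega)$, and let $y_1,\dots,y_p$ be real functions with $\mathrm{tr}(\rho y_l)=0$. Put $\mathcal H=\mathcal S+\sum_ly_l\mathcal S$ and $M_\theta=1+\frac12\sum_l\theta_ly_l$. On the set of $\theta$ with $M_\theta>0$, define*
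$$\rho_\theta=M_\theta\rho M_\theta/\mathrm{tr}(\rho M_\theta^2).$$
*This is a constant-rank model on $\mathcal H$, with $L_lP_+=y_lP_+$ at $\theta=0$. The projections onto the points of $\Omega$, compressed to $\mathcal H$, form a POVM that saturates the QCRB at every $\theta$.*

**Proof.** The support of $\rho_\theta$ is $M_\theta\mathcal S\subseteq\mathcal H$. The real function
$$D_l=y_l/M_\theta-\partial_l\ln\mathrm{tr}(\rho M_\theta^2)$$
satisfies $\partial_l\rho_\theta=(D_l\rho_\theta+\rho_\theta D_l)/2$ and maps $M_\theta\mathcal S$ into $\mathcal H$. Its compression to $\mathcal H$ is therefore an SLD, and the quantum Fisher information has entries $\mathrm{tr}(\rho_\theta D_lD_m)$. The outcome $\omega\in\Omega$ has score $(D_l(\omega))_l$ whenever its probability is positive. Hence the classical Fisher information has the same entries. ∎

The lower bound rests on the next lemma. Let $q=2^m$ with $m\ge1$, and let $G_1,\dots,G_4$ be the four coordinate subgroups of $G=(\mathbb F_2^m)^4$. Put $B=G_1\cup\dots\cup G_4$. Then
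$$|B|=4q-3,\qquad |B+B|=1+4(q-1)+6(q-1)^2=6q^2-8q+3 .$$
For scalar- or vector-valued functions define
$$\|h\|_{(i)}^2=\frac1q\sum_{c\in G_i}\|h(c)\|^2,\qquad \|h(b,c)\|_{(ij)}^2=\frac1{q^2}\sum_{b\in G_i}\sum_{c\in G_j}\|h(b,c)\|^2 .$$

**Lemma 3.** *For $k=1,\dots,N$, let $f_k$ map $B+B$ into a Hilbert space and let $x_k:B\to\mathbb R$. Suppose that $\sum_k\langle f_k(a),f_k(a')\rangle=\delta_{aa'}$ for all $a,a'\in B+B$. Set*
$$\eta_k=\max_{1\le i,j\le4}\|f_k(b+c)-x_k(b)f_k(c)\|_{(ij)},\qquad \eta=\Big(\sum_k\eta_k^2\Big)^{1/2}.$$
*If $N\le q^4/256$, then $\eta\ge\frac1{200}\min\{1,q/\sqrt N\}$.*

The proof first assigns a character of $G$ to each $k$, in the manner of the Fourier analysis of the linearity test [16, 17]. It then shows that with only $N$ characters, the first two coordinates cannot be nearly independent of the last two. For exact moment problems, forcing many atoms by confining them to a finite set is a method used in [18]. Here the confinement is only approximate.

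**Proof.** We may assume that $\eta\le1/200$.

*Step 1: a single index.* Fix $k$ and omit it from $f_k$ and $x_k$. For a character $\gamma:G_i\to\{\pm1\}$, let $\hat f_i(\gamma)=q^{-1}\sum_{c\in G_i}\gamma(c)f(c)$. Parseval's identity in $c$ gives
$$\sum_\gamma\|\gamma-x\|_{(i)}^2\,\|\hat f_i(\gamma)\|^2=\|f(b+c)-x(b)f(c)\|_{(ii)}^2\le\eta_k^2 .$$
Let $\gamma_i$ be a character of $G_i$ nearest to $x$, and put
$$d_i=\|\gamma_i-x\|_{(i)},\qquad\sigma_i=\|f\|_{(i)},\qquad\psi_i=\hat f_i(\gamma_i).$$
Distinct characters are at distance $\sqrt2$, so every other character is at distance at least $1/\sqrt2$ from $x$. Consequently
$$d_i\sigma_i\le\eta_k,\qquad\|f-\gamma_i\psi_i\|_{(i)}\le\sqrt2\,\eta_k,\qquad\|\psi_i\|\le\sigma_i.\tag{2}$$

Take a pair of distinct indices, labelled $i,j$ so that $\sigma_j\le\sigma_i$, and define $\psi_{ij}=\psi_{ji}=\psi_j$. By (2),
$$\|f(b+c)-\gamma_i(b)f(c)\|_{(ij)}\le\eta_k+d_i\sigma_j\le2\eta_k,\tag{3}$$
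and hence
$$\|f(b+c)-\gamma_i(b)\gamma_j(c)\psi_{ij}\|_{(ij)}\le4\eta_k.\tag{4}$$

The definition of $\eta_k$, applied to the pair $(j,i)$, gives $\|f(b+c)-x(c)f(b)\|_{(ij)}\le\eta_k$. Together with (3) this yields
$$\|\gamma_i(b)f(c)-x(c)f(b)\|_{(ij)}\le3\eta_k.$$
Multiply the function inside the norm by $\gamma_i(b)\gamma_j(c)$ and average over $b$ and $c$. The result is $\|\psi_j-\lambda\psi_i\|\le3\eta_k$, where $\lambda=q^{-1}\sum_{c\in G_j}\gamma_j(c)x(c)$ satisfies $|\lambda-1|\le d_j$. Therefore
$$\Re\langle\psi_j,\psi_j-\psi_i\rangle\le3\eta_k\sigma_j+d_j\sigma_j\sigma_i\le2\eta_k(\sigma_i+\sigma_j).$$
Since $\|\psi_i-\psi_j\|^2=\|\psi_i\|^2-\|\psi_j\|^2+2\Re\langle\psi_j,\psi_j-\psi_i\rangle$, we obtain
$$\|\psi_i-\psi_j\|^2\le\sigma_i^2+\sigma_j^2-2\|\psi_{ij}\|^2+4\eta_k(\sigma_i+\sigma_j).\tag{5}$$
Both (4) and (5) are symmetric in $i$ and $j$.

*Step 2: summing over $k$.* In the direct sum of $N$ copies of the Hilbert space, put
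$$\tilde a=(f_k(a))_k,\qquad\Psi_i=(\psi_{i,k})_k,\qquad\Psi_{ij}=(\psi_{ij,k})_k .$$
The vectors $\tilde a$, $a\in B+B$, are orthonormal by hypothesis. In particular $\sum_k\sigma_{i,k}^2=1$.

For $a=a_1+\dots+a_4$ with $a_i\in G_i$, let $U_a$ be the unitary that multiplies the $k$-th summand by $\prod_i\gamma_{i,k}(a_i)$. Squaring (4) and summing over $k$ gives
$$\sum_{a\in G_i+G_j}\|\tilde a-U_a\Psi_{ij}\|^2\le16\eta^2q^2.\tag{6}$$
It follows that $1-4\eta\le\|\Psi_{ij}\|\le1+4\eta$. Summing (5) and using the Cauchy-Schwarz inequality,
$$\|\Psi_i-\Psi_j\|^2\le2-2(1-4\eta)^2+8\eta\le24\eta .$$

Write $\Psi=\Psi_{12}$ and $\Psi'=\Psi_{34}$. The $k$-th component of $\Psi-\Psi'$ is one of the four differences $\psi_{i,k}-\psi_{j,k}$ with $i\in\{1,2\}$ and $j\in\{3,4\}$. Thus $\|\Psi-\Psi'\|^2\le96\eta$, and
$$\Re\langle\Psi,\Psi'\rangle\ge(1-4\eta)^2-48\eta\ge1-56\eta.\tag{7}$$

*Step 3: two nearly orthogonal subspaces.* Let $\alpha$ range over the $q^2$ characters of $G_1+G_2$. Let $\Pi_\alpha$ project onto the summands $k$ with $\gamma_{1,k}\gamma_{2,k}=\alpha$, so that $U_a=\sum_\alpha\alpha(a)\Pi_\alpha$ for $a\in G_1+G_2$. The vectors
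$$\phi_\alpha=q^{-1}\sum_{a\in G_1+G_2}\alpha(a)\,\tilde a$$
are orthonormal, and Parseval's identity turns (6) into
$$\sum_\alpha\|\phi_\alpha-q\,\Pi_\alpha\Psi\|^2\le16\eta^2q^2.\tag{8}$$

Let $Q_0$ project onto the span of the $\phi_\alpha$, and let $Q$ project onto the span of the $\Pi_\alpha\Psi$. Since $\operatorname{rank}Q\le q^2=\operatorname{rank}Q_0$, (8) gives
$$\|Q-Q_0\|_2^2\le2\,\mathrm{tr}\big(Q_0(I-Q)\big)\le32\eta^2q^2 .$$
Define $\Pi'_\beta$, $Q_0'$ and $Q'$ in the same way from $G_3+G_4$ and $\Psi'$. The subgroups $G_1+G_2$ and $G_3+G_4$ meet only in $0$, so $\|Q_0Q_0'\|_2=1$. Hence
$$\|QQ'\|_2\le1+\|Q-Q_0\|_2+\|Q'-Q_0'\|_2\le1+12\eta q.\tag{9}$$

*Step 4: few indices force a large overlap.* Put $z_{\alpha\beta}=\langle\Pi_\alpha\Psi,\Pi'_\beta\Psi'\rangle$. Each $k$ belongs to exactly one pair $(\alpha,\beta)$, so at most $N$ of these numbers are nonzero.

Call $\alpha$ *light* if $\|\Pi_\alpha\Psi\|\le2/q$, and define light $\beta$ likewise. If $\alpha$ is not light, then $\|\phi_\alpha-q\Pi_\alpha\Psi\|\ge\frac q2\|\Pi_\alpha\Psi\|$. By (8), deleting all such components changes $\Psi$ by at most $8\eta$ in norm. The same is true of $\Psi'$. With (7),
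$$\Re\sum_{\alpha,\beta\ \mathrm{light}}z_{\alpha\beta}\ge1-56\eta-16\eta(1+4\eta)\ge\tfrac12 .$$
The nonzero vectors $\Pi_\alpha\Psi$ form an orthogonal basis of the range of $Q$, and similarly for $Q'$. By the Cauchy-Schwarz inequality,
$$\|QQ'\|_2^2=\sum_{z_{\alpha\beta}\ne0}\frac{|z_{\alpha\beta}|^2}{\|\Pi_\alpha\Psi\|^2\,\|\Pi'_\beta\Psi'\|^2}\ge\frac{q^4}{16}\sum_{\alpha,\beta\ \mathrm{light}}|z_{\alpha\beta}|^2\ge\frac{q^4}{64N}.$$

Comparison with (9) gives $q^2/(8\sqrt N)\le1+12\eta q$. When $N\le q^4/256$, the left side is at least $2$. Then $q^2/(16\sqrt N)\le12\eta q$, that is, $\eta\ge q/(192\sqrt N)$. ∎

The last lemma is a block version of the logarithmic perturbation bound for Cholesky factors; compare [19].

**Lemma 4.** *Let $\mathcal H=V_1\oplus\dots\oplus V_h$ be an orthogonal decomposition, and let $I\le S\le(1+\delta)I$. There is a block lower triangular $T$ with $TST^\dagger=I$ and*
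$$\|T-I\|\le(1+\delta)^{1+\lceil\log_2h\rceil}-1.$$

**Proof.** For $h=1$ take $T=S^{-1/2}$. Otherwise separate the first $\lceil h/2\rceil$ blocks from the rest, and write
$$S=\begin{bmatrix}A&C^\dagger\\C&D\end{bmatrix},\qquad R=\begin{bmatrix}I&0\\-CA^{-1}&I\end{bmatrix}.$$
Then $\|R-I\|\le\delta$ and $RSR^\dagger=A\oplus(D-CA^{-1}C^\dagger)$. Both summands lie between $I$ and $(1+\delta)I$, the second because its inverse is a compression of $S^{-1}$. Obtain $T_1$ and $T_2$ for them by induction, and take $T=(T_1\oplus T_2)R$. The bound follows from $1+\|XY-I\|\le(1+\|X-I\|)(1+\|Y-I\|)$. ∎

We can now state the lower bound.

**Theorem 2.** *For every $q=2^m$, $m\ge1$, there are two saturable models with $\rho=P_+/r_+$ and $F=I$ that have the following properties.*

*i) The first has $p=4q-4$, $r_+=4q-3$ and $n_s=6q^2-8q+3$. One fixed POVM saturates its QCRB at every parameter value. At $\theta=0$, every POVM with $N\le10^{-4}n_s^2$ outcomes satisfies*
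$$\frac1p\,\mathrm{tr}\big(F^{-1}F_c(E)\big)\le1-10^{-7}\min\Big\{1,\frac{n_s}N\Big\}.\tag{10}$$

*ii) The second has $p=r_+=4q-3$ and $n_s=6q^2-4q$. At $\theta=0$ it satisfies Conditions 1 and 3 and the null equation (1). If a POVM with $N\le10^{-4}n_s^2$ outcomes has $F_c(E)\ge(1-\varepsilon)F$, then $\varepsilon\ge10^{-9}\min\{1,n_s/N\}$.*

**Remark 1.** Both bounds pass to limiting information matrices, so they remain valid when null outcomes are counted as in [1, 6]. For $q\ge64$ they cover all projective measurements on $\mathcal H$. Part ii) thus shows that the POVM in (1) cannot in general be replaced by the orthonormal basis of Condition 4, even up to an error that vanishes with the dimension. The constants have not been optimized.

**Proof of Theorem 2.** *Part i).* Let $\chi_a(\omega)=(-1)^{a\cdot\omega}$ for $a,\omega\in G$. Write $|a\rangle$ for $\chi_a$ regarded as a unit vector of $L^2(G)$. Apply Lemma 2 with
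$$\Omega=G,\qquad\mathcal S=\mathrm{span}\{|c\rangle:c\in B\},\qquad\rho=P_+/r_+,\qquad y_b=\chi_b\quad(b\in B\setminus\{0\}).$$
Since $\chi_b|c\rangle=|b+c\rangle$, we have $\mathrm{tr}(\rho y_b)=0$ and $\mathcal H=\mathrm{span}\{|a\rangle:a\in B+B\}$. Moreover $L_b|c\rangle=|b+c\rangle$ for $c\in B$, and hence $F=I$.

Given a POVM $E$, let $\varepsilon=1-\mathrm{tr}F_c(E)/p$ and $f_k(a)=E_k^{1/2}|a\rangle$. Let $x_k(b)$ be the score for parameter $b$, and set $x_k(0)=1$. The hypothesis of Lemma 3 holds because $\sum_kE_k=I$. Summing the equality in Lemma 1 over the parameters gives
$$p\,r_+\varepsilon=\sum_k\sum_{b,c\in B}\|f_k(b+c)-x_k(b)f_k(c)\|^2\ge q^2\eta^2 .$$
Thus $\varepsilon\ge\eta^2/16$. Since $n_s\le6q^2$, the assumption on $N$ implies $N\le q^4/256$. Lemma 3 now gives
$$\varepsilon\ge\frac{\min\{1,q^2/N\}}{640000}\ge10^{-7}\min\{1,n_s/N\}.$$

*Part ii).* Adjoin to the space of part i) new orthonormal vectors $|c\rangle'$, $c\in B$. Let $\rho$ be maximally mixed on their span, so that the space of part i) becomes the null space. For every $b\in B$, including $b=0$, let $L_b$ be the Hermitian operator with
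$$L_{b,++}=0,\qquad L_{b,00}=0,\qquad L_b|c\rangle'=|b+c\rangle .$$
These are SLDs at $0$ of the constant-rank family $\rho_\theta\propto(I+L_\theta/2)\rho(I+L_\theta/2)$, where $L_\theta=\sum_b\theta_bL_b$. Again $F=I$.

Condition 1 is immediate. Condition 3 holds because $b+c=b'+c'$ is equivalent to $b'+c=b+c'$ in characteristic two. For $\omega\in G$ put
$$e_\omega=q^{-2}\sum_{a\in B+B}\chi_a(\omega)|a\rangle,\qquad e'_\omega=q^{-2}\sum_{c\in B}\chi_c(\omega)|c\rangle' .$$
The operators $e_\omega e_\omega^\dagger$ form a POVM on the null space. Since $P_+L_be_\omega=\chi_b(\omega)e'_\omega$, they solve (1). The vectors $v=(e'_\omega\pm e_\omega)/\sqrt2$ define a POVM on the whole space, and $P_+L_bv=\pm\chi_b(\omega)P_+v$. By Lemma 1 this POVM saturates the QCRB.

Now let $F_c(E)\ge(1-\varepsilon)F$. Put $f_k(a)=E_k^{1/2}|a\rangle$ and $s_k(c)=E_k^{1/2}|c\rangle'$, and let $x_k(b)$, $b\in B$, be the scores. For each $b$, Lemma 1 gives
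$$\sum_k\sum_{c\in B}\|f_k(b+c)-x_k(b)s_k(c)\|^2\le r_+\varepsilon .$$
Let $\zeta_k$ be the largest of the numbers $\|f_k(b+c)-x_k(b)s_k(c)\|_{(ij)}$ and $\|f_k-x_k(0)s_k\|_{(j)}$ over all $i,j$. Then
$$\sum_k\zeta_k^2\le(r_+^2/q^2+r_+/q)\,\varepsilon\le20\varepsilon.$$

We claim that for each $k$ there is a real function $x_k'$ with
$$\|f_k(b+c)-x_k'(b)f_k(c)\|_{(ij)}\le7\zeta_k\quad\text{for all }i,j.$$
Omit $k$, and choose $i$ so that $\xi=\|x\|_{(i)}$ is maximal. If $\xi<2|x(0)|$, then $x'=x/x(0)$ gives the bound $3\zeta$. Otherwise, since $\|f(b+c)\|_{(ii)}=\|f\|_{(i)}$,
$$\xi\|s\|_{(i)}\le\|f\|_{(i)}+\zeta\le\tfrac12\xi\|s\|_{(i)}+2\zeta ,$$
so that $\xi\|s\|_{(i)}\le4\zeta$. For every $j$ it follows that
$$\xi\|s\|_{(j)}\le\|f(b+c)\|_{(ij)}+\zeta=\|f(b+c)\|_{(ji)}+\zeta\le\xi\|s\|_{(i)}+2\zeta\le6\zeta .$$
Hence $\|f(b+c)\|_{(j'j)}\le7\zeta$ for all $j',j$, and $x'=0$ proves the claim.

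Apply Lemma 3 to $f_k$ and $x'_k$. This gives $980\varepsilon\ge\min\{1,q^2/N\}/40000$, and the result follows from $n_s\le6q^2$. ∎

The next theorem shows that the rate $n_s/N$ is the correct one. Applying Theorem 1 and rescaling would discard a fraction of order $\sqrt{n_s/N}$ of the measurement. A triangular correction makes the loss quadratic in the sparsification error.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every saturable model. Let $g$ be the number of intervals $(2^{-j-1},2^{-j}]$, $j=0,1,\dots$, that contain an eigenvalue of $\rho$, and let $\ell=1+\lceil\log_2(g+1)\rceil$. For every $N\ge n_s$ there is a POVM $E$ consisting of at most $N$ rank-one operators such that*
$$F_c(E)\ge\Big(1-C\ell^2\,\frac{n_s}N\Big)F .$$
*For $N\ge n_s^2$ one can achieve $F_c(E)=F$.*

Note that $g\le r_+$. Also $g\le2+\log_2\kappa$, where $\kappa$ is the ratio of the largest eigenvalue of $\rho$ to the smallest nonzero one.

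**Proof.** Split the operators of a saturating POVM into rank-one terms $e_ke_k^\dagger$. By the equality in Lemma 1, for each $u$ there are real numbers $t_k$ with
$$P_+L_ue_k=t_kP_+e_k.\tag{11}$$
By Carathéodory's theorem for cones, $I$ is a nonnegative combination of at most $n_s^2$ of the $e_ke_k^\dagger$. By (11) and Lemma 1, the resulting POVM saturates the QCRB. This proves the last assertion.

Take $C=48C_0$ and $\delta=\sqrt{C_0n_s/N}$. If $\ell\delta\ge1$, any orthonormal basis satisfies the claimed inequality, so assume that $\ell\delta<1$. Theorem 1 gives weights $w_k\ge0$, at most $N$ of them nonzero, with
$$I\le S:=\sum_kw_ke_ke_k^\dagger\le(1+\delta)I.$$

Let $V_1,\dots,V_g$ be the spectral subspaces of $\rho$ for the occupied intervals, in decreasing order of eigenvalues. Let $V_{g+1}$ be the null space. Take $T=I+\Delta$ from Lemma 4, so that
$$\|\Delta\|\le e^{\ell\delta}-1\le2\ell\delta.$$
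The operators $E_k=w_kTe_ke_k^\dagger T^\dagger$ form a POVM that does not depend on $u$.

Let $R_j$ project onto $V_1\oplus\dots\oplus V_j$. Triangularity means that $R_j\Delta=R_j\Delta R_j$, and so $\Delta^\dagger R_j\Delta\le\|\Delta\|^2R_j$. Round each nonzero eigenvalue of $\rho$ up to the right end of its interval. The resulting operator $\tilde\rho$ is a nonnegative combination of the $R_j$, and $\rho\le\tilde\rho\le2\rho$. Therefore
$$\Delta^\dagger\rho\Delta\le\Delta^\dagger\tilde\rho\Delta\le\|\Delta\|^2\tilde\rho\le2\|\Delta\|^2\rho.\tag{12}$$

Since $P_+=R_g$, we have $\rho^{1/2}\Delta=\rho^{1/2}\Delta P_+$. Using (11) twice,
$$\rho^{1/2}(L_u-t_kI)Te_k=\rho^{1/2}(L_u\Delta-\Delta L_u)e_k .$$
Lemma 1, the bound $S\le2I$ and (12) now give
$$\begin{aligned}u^\top(F-F_c(E))u&\le2\big(\|\rho^{1/2}L_u\Delta\|_2+\|\rho^{1/2}\Delta L_u\|_2\big)^2\\&\le2(1+\sqrt2)^2\|\Delta\|^2\,u^\top Fu\le48\,\ell^2\delta^2\,u^\top Fu .\end{aligned}$$
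This holds for every $u$, which completes the proof. ∎

**Corollary 1.** *Fix $\kappa\ge1$, and consider saturable models in which the nonzero eigenvalues of $\rho$ have ratio at most $\kappa$. The following hold up to constants that depend only on $\kappa$.*

*i) For $n_s\ge11$ and $0<\varepsilon<10^{-7}$, the worst-case number of outcomes needed in dimension $n_s$ to achieve $F_c\ge(1-\varepsilon)F$ has order $\min\{n_s/\varepsilon,n_s^2\}$.*

*ii) Allow one projective measurement on the system together with an ancilla of dimension $n_a\ge1$ in a fixed pure state. The infimum of the $\varepsilon$ for which $F_c\ge(1-\varepsilon)F$ is achievable has order $1/n_a$ in the worst case over models of all dimensions.*

**Proof.** For i), the upper bound is Theorem 3. For the lower bound, embed the largest model of Theorem 2 i) that fits in dimension $n_s$. Its dimension $n$ is at least $n_s/7$, and compressing a POVM to its space does not change $F_c$. By (10), either $N>10^{-4}n^2$ or $N\ge10^{-7}n/\varepsilon$.

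For ii), such a measurement induces a POVM with at most $n_an_s$ outcomes. Apply (10) with $n_s\ge10^4n_a$. Conversely, by Naimark's theorem, every POVM with at most $n_an_s$ rank-one operators arises in this way, so Theorem 3 applies. ∎

Because (10) is linear in $F_c$, it also holds when the measurement is chosen at random and the choice is recorded. It extends to adaptive choices as well. If $K$ copies are measured in turn with at most $N$ outcomes each, the total information is the sum of the expected conditional informations. Every locally unbiased estimator then has $\mathrm{tr}\,\Sigma\ge p/(K(1-\varepsilon))$, where $1-\varepsilon$ is the right side of (10). The saturating POVM achieves $p/K$.

We turn to the block-diagonal form. Here the number of outcomes is unrestricted.

**Theorem 4.**

*i) For every model and every POVM $E$, some block-diagonal POVM has a limiting information matrix $J\ge\frac12F_c(E)$. In particular, $J\ge\frac12F$ is achievable in every saturable model.*

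*ii) There is a model with $p=2$, $r_+=2$ and $n_s=3$, saturated at every parameter value by one projective measurement, in which every POVM satisfies, at $\theta=0$,*
$$\mathrm{tr}\big(F^{-1}F_c(E)\big)\le1+\frac1{\sqrt2}\sum_k\|P_+E_kP_0\|.\tag{13}$$
*Every limiting information matrix of a block-diagonal POVM therefore has $\mathrm{tr}(F^{-1}J)\le p/2$, so the constant in i) is optimal.*

**Proof.** Write $\nabla p_k=v_k^++v_k^0$, where
$$(v_k^+)_l=\Re\,\mathrm{tr}(\rho L_lP_+E_k),\qquad (v_k^0)_l=\Re\,\mathrm{tr}(\rho L_lP_0E_k).$$
For $0<t<1$ put $T_\pm=tP_+\pm P_0$. Filters of this kind are familiar from postselected metrology; see, e.g., [20]. The operators
$$(1-t^2)P_+E_kP_+,\qquad\tfrac12T_+E_kT_+,\qquad\tfrac12T_-E_kT_-\qquad(k=1,\dots,N)$$
form a POVM, which converges to a block-diagonal one as $t\to0$.

The first of these outcomes has probability $(1-t^2)p_k$ and gradient $(1-t^2)v_k^+$. The other two have probability $t^2p_k/2$ and gradients $(t^2v_k^+\pm tv_k^0)/2$. For every $t$ the information matrix is therefore
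$$\sum_{p_k>0}\frac{v_k^+v_k^{+\top}+v_k^0v_k^{0\top}}{p_k}\ \ge\ \frac12\sum_{p_k>0}\frac{(v_k^++v_k^0)(v_k^++v_k^0)^\top}{p_k}=\frac12F_c(E).$$
This proves i). Part ii) is established in the following example. ∎

**Example 1.** In Lemma 2 take $\Omega=\{0,1,2\}$ and
$$y_1(\omega)=2\cos(2\pi\omega/3),\qquad y_2(\omega)=2\sin(2\pi\omega/3).$$
Let $\rho$ be maximally mixed on $\mathrm{span}\{y_1,y_2\}$. We have $y_1^2=2+y_1$, $y_2^2=2-y_1$ and $y_1y_2=-y_2$. In the orthonormal basis $y_1/\sqrt2,\ y_2/\sqrt2,\ 1$, the state and the two multiplication operators are
$$\rho=\frac12\begin{bmatrix}1&0&0\\0&1&0\\0&0&0\end{bmatrix},\qquad L_1=\begin{bmatrix}1&0&\sqrt2\\0&-1&0\\\sqrt2&0&0\end{bmatrix},\qquad L_2=\begin{bmatrix}0&-1&0\\-1&0&\sqrt2\\0&\sqrt2&0\end{bmatrix}.$$
Thus $\mathrm{tr}(\rho y_l)=0$ and $F=2I$. Since $\mathcal H=L^2(\Omega)$, the saturating POVM of Lemma 2 is projective. Conditions 1 and 3 both fail.

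Let a POVM operator $E_k$ have entries $E_{ij}$. In the notation of the preceding proof,
$$p_k=\frac{E_{11}+E_{22}}2,\qquad v_k^+=\Big(\frac{E_{11}-E_{22}}2,\ -\Re E_{12}\Big)^\top,\qquad v_k^0=\frac1{\sqrt2}\big(\Re E_{13},\ \Re E_{23}\big)^\top .$$
Positivity gives $|E_{ij}|^2\le E_{ii}E_{jj}$. Hence $\|v_k^+\|\le p_k$ and $\|v_k^0\|^2\le p_kE_{33}$. Also $\|v_k^0\|\le\|P_+E_kP_0\|/\sqrt2$. A regular outcome therefore contributes
$$\frac{\|v_k^++v_k^0\|^2}{p_k}\le p_k+E_{33}+\sqrt2\,\|P_+E_kP_0\|$$
to $\mathrm{tr}F_c(E)$. Both $p_k$ and $E_{33}$ sum to one over all outcomes, which proves (13).

In terms of mean square error, every invertible limiting information matrix of a block-diagonal POVM has $\mathrm{tr}\,J^{-1}\ge4/\mathrm{tr}\,J\ge2$. The QCRB, which is attained, is $\mathrm{tr}\,F^{-1}=1$.

Dimension three is the smallest in which such a loss can occur. Indeed, $v_k^+=0$ for pure states and $v_k^0=0$ for full-rank states, and in both cases the construction in Theorem 4 i) loses nothing.

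## 5 Conclusion

The optimal measurement of [1] is projective and block diagonal. Outside the sufficient conditions of that paper, each property has a cost that persists under approximation, even when the QCRB is saturable. Block-diagonal form costs exactly a factor of two in the worst case. For states whose nonzero eigenvalues have bounded ratio, coming within a sufficiently small fraction $\varepsilon$ of the QCRB takes of order $\min\{n_s/\varepsilon,n_s^2\}$ outcomes in the worst case. A lower bound of the same order holds for models that satisfy Conditions 1 and 3 and the null equation.

It remains open whether the factor $\ell^2$ in Theorem 3 is needed for widely spread spectra. The exact worst-case loss of projective measurements on saturable models is also unknown, and the constant in Theorem 2 is probably far from it.
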